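# A Short Proof of the Limiting Distribution of Constrained Debiased Estimators in High-Dimensional Random-Coefficient Logit Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Li (n.d.) derives the limiting distribution of a constrained debiased machine learning estimator in a random-coefficient logit model with many covariates. In this paper, I give a short, self-contained proof of that theorem. With bounded covariates and Gaussian random coefficients whose standard deviations are bounded, one integration by parts bounds the derivatives of the log choice probabilities, uniformly in the number of alternatives and covariates. The theorem then follows from Chebyshev's inequality, the central limit theorem and a projection inequality. The proof keeps Li's conditions of a bounded de-correlation matrix and a nonsingular limiting score variance. It uses weaker first-stage rates, and it needs neither a lower bound on choice probabilities nor a growth restriction on the number of alternatives. Identification is required to persist as the sample grows, and I show that the theorem is false otherwise.

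**Keywords:** high dimensions, debiased machine learning, boundary inference, mixed logit

## 1 Introduction

The random-coefficient logit (RC-Logit) model is a standard tool of demand estimation. With individual-level data, it may contain hundreds of demographic coefficients, while the few parameters of interest are subject to constraints. Li (n.d.) estimates these parameters by minimizing the norm of a cross-fitted orthogonal score over the constraint set. Li's main result, Theorem 4, states that this constrained debiased machine learning (CDML) estimator converges at the root-$N$ rate to the projection of a Gaussian vector onto a cone. It also gives the limit of a quasi-likelihood ratio (QLR) statistic.

The original proof is long for two reasons. First, it bounds a choice probability $s_{ij}$ from below and its derivatives from above separately. Each derivative of $\log s_{ij}$ therefore costs a factor of $J$, the number of alternatives. These factors are tracked through an eight-step approximation argument and a four-step consistency argument based on bracketing entropy. Second, it expands the squared norm of the score to second order and then invokes the boundary theory of Andrews (1999).

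The first contribution of this paper is to show that the factors of $J$ are unnecessary. When covariates and standard deviations are bounded, each derivative of $s_{ij}$ is at most a constant times $s_{ij}$ itself (Lemma 1). The score is then a bounded function with bounded derivatives, and elementary arguments apply.

The second contribution is the resulting proof of Li's theorem (Theorem 4 below). It linearizes the score instead of expanding its squared norm, and it uses no empirical process theory and no result on extremum estimators. Its only outside inputs are Taylor's theorem, Chebyshev's inequality, the Lindeberg–Feller and continuous mapping theorems, and basic facts about projections onto convex sets. Assumptions 1–4 list the hypotheses, and Section 3.2 compares them with Li's, including how the identification condition must be read.

**Related literature** The model, the estimator and the theorem are Li's, and the general arguments I use are known. Orthogonal scores with a high-dimensional nuisance parameter, and the conditioning argument for cross-fitting, follow Ning and Liu (2017) and Chernozhukov et al. (2018). Comparing an estimator with the minimizer of a linearized moment is the method of Pakes and Pollard (1989). Projected Gaussian limits go back to Chernoff (1954); see also Geyer (1994) and Andrews (1999, 2002). Fry (2026) treats constraints and high-dimensional nuisance parameters together, using a different, one-step estimator.

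Lemma 1 combines two familiar facts. The first is that soft-max derivatives obey self-bounding and dimension-free estimates (Bach, 2010; Chernozhukov et al., 2013). The second is Gaussian integration by parts, which turns a derivative in a variance into a second derivative in a mean (Price, 1958). The same relation underlies the small-variance analyses of RC-Logit models by Ketz (2019) and Salanié and Wolak (2022). Mendes (2026) verifies regularity conditions for logit random-effects models through the complete-data likelihood, with a bounded number of alternatives. I am not aware of an earlier use of the two facts to remove $J$ from this problem.

**Structure of the paper** Section 2 introduces the model and the derivative bound. Section 3 states the results on CDML, and Section 4 concludes. Appendix A contains the proofs and Appendix B a counterexample.

**Notations** $\|\cdot\|$ is the Euclidean or Frobenius norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, also for matrices, so that $\|Av\|\le\|A\|_1\|v\|_\infty$. The symbol $\odot$ is the entrywise product, $\nabla$ is the gradient in the full parameter, and $D_\gamma$ is the Jacobian in $\gamma$. Constants $C$ may change between lines but do not depend on $N$.

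## 2 High-Dimensional RC-Logit Model

Individual $i=1,\dots,N$ chooses one alternative $j\in\{0,\dots,J\}$, and $Y_{ij}$ indicates the choice. The covariates are $X_{ij}\in\mathbb R^{d_X}$ and $Q_{ij}\in\mathbb R^{d_Q}$, with $X_{i0}=0$ and $Q_{i0}=0$. Alternative-specific mean utilities can be included through dummies in $X_{ij}$. For $\theta=(\Pi',\sigma')'$ and $\nu\sim N(0,I_{d_Q})$, let

$$
s_{ij}(\theta):=\mathbb E_\nu\left[\frac{\exp\big(X_{ij}'\Pi+Q_{ij}'(\sigma\odot\nu)\big)}{\sum_{k=0}^J\exp\big(X_{ik}'\Pi+Q_{ik}'(\sigma\odot\nu)\big)}\right],\qquad
\ell_i(\theta):=\sum_{j=0}^JY_{ij}\log s_{ij}(\theta).
$$

The dimensions, $J$ and the distribution of the data may all vary with $N$.

**Assumption 1 (Model and Data).** *For each $N$, the observations $(Y_i,X_i,Q_i)$ are i.i.d. with $\mathbb P(Y_{ij}=1\mid X_i,Q_i)=s_{ij}(\theta_0)$. The entries of $X_i$, $Q_i$ and $\sigma_0$ are bounded in absolute value by a constant $C_{data}$ that is free of $N$.*

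Let $H:=\mathbb E[\nabla^2\ell_i(\theta_0)]$. Differentiating $\sum_js_{ij}(\theta)=1$ once and twice gives the usual identities

$$
\mathbb E[\nabla\ell_i(\theta_0)]=0,\qquad \mathbb E[\nabla\ell_i(\theta_0)\nabla\ell_i(\theta_0)']=-H. \tag{2.1}
$$

### 2.1 Derivatives of the Log-likelihood

**Lemma 1 (Bounded Derivatives).** *Suppose that the covariates are bounded by $C_{data}$. For every $r\in\mathbb N$ and $R<\infty$, there is a constant $B=B(r,R,C_{data})$ such that all partial derivatives of $\log s_{ij}(\theta)$ of orders $1,\dots,r$ are bounded in absolute value by $B$, for all $i$, $j$, $\Pi$ and $\|\sigma\|_\infty\le R$.*

The constant does not depend on $J$, on the dimensions, or on how small $s_{ij}$ is. The only obstacle to this bound is that differentiating in $\sigma_q$ produces the unbounded factor $\nu_q$. Integration by parts replaces that factor by $\sigma_q$.

### 2.2 Regularized Maximum Likelihood Estimation

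Lemma 1 also removes $J$ from Li's first-stage bound. This by-product is not used in Section 3.

Let $L:=\sum_i\ell_i$, let $\hat\theta$ minimize $-L(\theta)+\lambda\|\theta\|_1$ over a set containing $\theta_0$, and put $\hat\Delta:=\hat\theta-\theta_0$. Let $S$ be the support of $\theta_0$, and define

$$
\mathcal D(\Delta):=-L(\theta_0+\Delta)+L(\theta_0)+\nabla L(\theta_0)'\Delta .
$$

**Theorem 1 (Error Bounds).** *Let Assumption 1 hold, and let $\lambda,\kappa>0$ and $B=B(1,C_{data},C_{data})$. Suppose that, with probability at least $1-a_N$, we have $\mathcal D(\hat\Delta)\ge0$, and $\mathcal D(\Delta)\ge N\kappa\|\Delta\|^2$ whenever $\|\Delta_{S^c}\|_1\le3\|\Delta_S\|_1$. Then, with probability at least $1-a_N-2d_\theta\exp\{-\lambda^2/(8NB^2)\}$,*

$$
\|\hat\Delta\|\le\frac{3\sqrt{|S|}\,\lambda}{2N\kappa}\quad\text{and}\quad\|\hat\Delta\|_1\le\frac{6|S|\lambda}{N\kappa}.
$$

The condition $\mathcal D(\hat\Delta)\ge0$ holds if $-L$ is convex on a convex set containing $\theta_0$ and $\hat\theta$, as Li's proof assumes. For fixed $\kappa$ and $a_N\to0$, the choice $\lambda=4B\sqrt{N\log(d_\theta\vee N)}$ gives the $l_1$-rate $|S|\sqrt{\log(d_\theta\vee N)/N}$.

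## 3 Constrained Debiased Machine Learning

### 3.1 Estimator and Limiting Distribution

Partition $\theta$ into a target $\gamma$ and a nuisance parameter $\eta$. The dimension of $\gamma$, its compact parameter space $\Gamma$ and its true value $\gamma_0\in\Gamma$ do not depend on $N$. Partition $H$ accordingly, and let the de-correlation matrix $\mu_0$ satisfy $\mu_0H_{\eta\eta}=H_{\gamma\eta}$. The orthogonal score and its mean are

$$
m_i(\gamma;\eta,\mu):=(I,-\mu)\nabla\ell_i(\gamma,\eta),\qquad g_N(\gamma):=\mathbb E[m_i(\gamma;\eta_0,\mu_0)].
$$

Split the sample into a fixed number $K$ of folds $\mathbf I_1,\dots,\mathbf I_K$, and let $(\hat\eta_k,\hat\mu_k)$ be computed from the observations outside $\mathbf I_k$. The CDML estimator is any measurable minimizer

$$
\hat\gamma\in\underset{\gamma\in\Gamma}{\arg\min}\ \|M_N(\gamma)\|^2,\qquad M_N(\gamma):=\frac1N\sum_{k=1}^K\sum_{i\in\mathbf I_k}m_i(\gamma;\hat\eta_k,\hat\mu_k).
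$$

**Assumption 2 (First Stage).** *$\|\mu_0\|_1=O(1)$. With probability approaching one, $\|\hat\eta_k-\eta_0\|_1\le r_\eta$ and $\|\hat\mu_k-\mu_0\|_1\le r_\mu$ for every $k$, where the nonrandom rates satisfy $r_\mu\to0$ and $\sqrt N\,r_\eta(r_\eta+r_\mu)\to0$.*

**Assumption 3 (Variance).** *$\mathrm{Var}(m_i(\gamma_0;\eta_0,\mu_0))\to\Sigma_M$, a positive definite matrix.*

**Assumption 4 (Identification).** *$\liminf_{N\to\infty}\|g_N(\gamma)\|>0$ for every $\gamma\in\Gamma\setminus\{\gamma_0\}$.*

Let $\Omega_N:=D_\gamma g_N(\gamma_0)=H_{\gamma\gamma}-\mu_0H_{\eta\gamma}$ and $A:=(I,-\mu_0)$. Since $AH=(\Omega_N,0)$, Eq. (2.1) gives $\mathrm{Var}(m_i(\gamma_0;\eta_0,\mu_0))=-AHA'=-\Omega_N$. Therefore

$$
\Omega_N\to\Omega_M:=-\Sigma_M, \tag{3.1}
$$

and $\Omega_M$ is symmetric and invertible.

**Theorem 2 (Approximation and Convergence).** *Under Assumptions 1–3,*

1. *$\sqrt NM_N(\gamma_0)\to_dN(0,\Sigma_M)$;*
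2. *$D_\gamma M_N(\gamma_0)\to_P\Omega_M$;*
3. *$\sup_{\gamma\in\Gamma}\|M_N(\gamma)-g_N(\gamma)\|\to_P0$.*

**Theorem 3 (Consistency).** *Under Assumptions 1–4, $\hat\gamma\to_P\gamma_0$.*

**Theorem 4 (Limiting Distribution).** *Let Assumptions 1–4 hold, and let $\Gamma(\gamma_0)$ be a convex cone that coincides with $\Gamma-\gamma_0$ in a neighborhood of the origin. Put $\|\xi\|_{\Omega_M}^2:=\xi'\Omega_M\Omega_M'\xi$ and*

$$
V_M:=(\Omega_M\Omega_M')^{-1}\Omega_M\Sigma_M\Omega_M'(\Omega_M\Omega_M')^{-1}=\Sigma_M^{-1}.
$$

*Then, jointly,*

$$
\sqrt N(\hat\gamma-\gamma_0)\to_d\tilde\gamma:=\underset{\xi\in\Gamma(\gamma_0)}{\arg\min}\ \|\xi+N(0,V_M)\|^2_{\Omega_M},
$$

$$
N\big(\|M_N(\hat\gamma)\|^2-\|M_N(\gamma_0)\|^2\big)\to_d-\tilde\gamma'\Omega_M\Omega_M'\tilde\gamma .
$$

### 3.2 Discussion of the Assumptions

The conclusions of Theorem 4 are those of Li's Theorem 4. The hypotheses compare as follows.

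- Assumption 1 is Li's model together with Li's Assumption 7(1). The bound on $\sigma_0$ holds there because the standard deviations are fixed, while $\Pi$ varies with the sample size.
- Assumption 2 follows from Li's Assumptions 7(2) and 9. These require $\|\mu_0\|_1=O(1)$, $r_\eta=o(N^{-1/4}J^{-3/2})$, $r_\mu=o(J^{-2})$ and $r_\eta r_\mu=o(N^{-1/2}J^{-2})$.
- Assumption 3 is the second half of Li's Assumption 8.
- Assumption 4 is Li's condition that $\gamma_0$ is the unique zero of the expected score, read asymptotically.

The last point needs care. Li's proof passes from uniform convergence to consistency and treats the population criterion as a fixed limit. If $g_N$ is free of $N$, or converges pointwise, then Assumption 4 says exactly that the limit has no zero other than $\gamma_0$. If one asks only for a unique zero at each $N$, the theorem is false, as Appendix B shows.

Li's remaining hypotheses are not needed. They are the equicontinuity condition (Li's Assumption 6), both lower bounds on the choice probabilities, and all growth restrictions on $J$, including $J^3=o(\sqrt N)$. The invertibility of $\Omega_M$, which is needed to define $V_M$, follows from Eq. (3.1).

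**Remark 1 (Zero standard deviations).** Suppose that $\sigma_q$ is a coordinate of $\gamma$ and that its true value is zero. By Eq. (A.2) below, the score for $\sigma_q$ vanishes identically at $\theta_0$. The corresponding diagonal entry of $-\Omega_N=-H_{\gamma\gamma}+\mu_0H_{\eta\eta}\mu_0'$ is then at most zero, so Assumption 3 fails, and so does Li's Assumption 8. Ketz (2019) analyzes this degeneracy for aggregate data and recommends the variances $\tau_q=\sigma_q^2$ as parameters.

The present proof covers that parameterization too. Eq. (A.2) becomes $\partial F_\alpha/\partial\tau_q=\frac12F_{\alpha+2e_q}$, whose right side is continuous up to $\tau_q=0$. Hence Lemma 1 and Eq. (2.1) hold for $\tau\ge0$ with one-sided derivatives. The remaining proofs differentiate only along segments between admissible parameter values. Theorems 2–4 therefore hold with $\tau$ in place of $\sigma$, provided that Assumptions 1–4 hold in that parameterization.

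## 4 Conclusion

With bounded covariates and bounded Gaussian standard deviations, the RC-Logit score and its derivatives are bounded regardless of the number of alternatives. This reduces Li's limit theorem to one conditional variance calculation and one projection inequality. The number of alternatives matters only through the quality of the first stage, the size of $\mu_0$, and the information about the target parameter.

## References

Andrews, D. W. K. 1999. "Estimation When a Parameter is on a Boundary." *Econometrica* 67: 1341–1383.

Andrews, D. W. K. 2002. "Generalized Method of Moments Estimation When a Parameter is on a Boundary." *Journal of Business & Economic Statistics* 20: 530–544.

Bach, F. 2010. "Self-concordant Analysis for Logistic Regression." *Electronic Journal of Statistics* 4: 384–414.

Bickel, P. J., Y. Ritov, and A. B. Tsybakov 2009. "Simultaneous Analysis of Lasso and Dantzig Selector." *Annals of Statistics* 37: 1705–1732.

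Chernoff, H. 1954. "On the Distribution of the Likelihood Ratio." *Annals of Mathematical Statistics* 25: 573–578.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins 2018. "Double/Debiased Machine Learning for Treatment and Structural Parameters." *Econometrics Journal* 21: C1–C68.

Chernozhukov, V., D. Chetverikov, and K. Kato 2013. "Gaussian Approximations and Multiplier Bootstrap for Maxima of Sums of High-Dimensional Random Vectors." *Annals of Statistics* 41: 2786–2819.

Fry, J. 2026. "Uniformly Valid Inference Under Interactive and High-Dimensional Constraints." arXiv:2608.22002.

Geyer, C. J. 1994. "On the Asymptotics of Constrained M-Estimation." *Annals of Statistics* 22: 1993–2010.

Ketz, P. 2019. "On Asymptotic Size Distortions in the Random Coefficients Logit Model." *Journal of Econometrics* 212: 413–432.

Li, T. n.d. "Demand Estimation with High-Dimensional Consumer Demographics." Working paper, University of North Carolina at Chapel Hill.

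Mendes, E. F. 2026. "Inference at a Computational Budget for Integrated Likelihood Models." arXiv:2612.23338.

Negahban, S. N., P. Ravikumar, M. J. Wainwright, and B. Yu 2012. "A Unified Framework for High-Dimensional Analysis of M-Estimators with Decomposable Regularizers." *Statistical Science* 27: 538–557.

Ning, Y., and H. Liu 2017. "A General Theory of Hypothesis Tests and Confidence Regions for Sparse High Dimensional Models." *Annals of Statistics* 45: 158–195.

Pakes, A., and D. Pollard 1989. "Simulation and the Asymptotics of Optimization Estimators." *Econometrica* 57: 1027–1057.

Price, R. 1958. "A Useful Theorem for Nonlinear Devices Having Gaussian Inputs." *IRE Transactions on Information Theory* 4: 69–72.

Salanié, B., and F. A. Wolak 2022. "Fast, Detail-free, and Approximately Correct: Estimating Mixed Demand Systems." Working paper.

## A Proof of Main Results

### A.1 Proof of Lemma 1

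Drop the index $i$. Put $W_j:=(X_j',Q_j')'$, $z:=(\Pi',b')'$ and $p_j(z):=e^{W_j'z}/\sum_ke^{W_k'z}$, so that $s_j(\theta)=\mathbb E_\nu[p_j(\Pi,\sigma\odot\nu)]$.

**Step 1** There are constants $c_t$, depending only on $t$ and $C_{data}$, such that

$$
|\partial^\alpha p_j|\le c_{|\alpha|}\,p_j\quad\text{for all } j \text{ and all multi-indices }\alpha. \tag{A.1}
$$

Start with $c_0=1$. For the induction step, apply $\partial^\alpha$ with $|\alpha|=t$ to the identity

$$
\partial_ap_j=W_{ja}p_j-\sum_kW_{ka}p_jp_k .
$$

By Leibniz's rule and $\sum_kp_k=1$, we may take $c_{t+1}=C_{data}\big(c_t+\sum_{u=0}^t\binom tuc_uc_{t-u}\big)$.

**Step 2** Let $F_\alpha(\theta):=\mathbb E_\nu[(\partial^\alpha p_j)(\Pi,\sigma\odot\nu)]$. Then $F_0=s_j$, and $|F_\alpha|\le c_{|\alpha|}s_j$ by Eq. (A.1). All derivatives of $p_j$ are bounded, so we may differentiate under the expectation and use the integration by parts formula $\mathbb E[\nu_qf(\nu)]=\mathbb E[\partial_qf(\nu)]$. Writing $e_a$ and $e_q$ for the unit multi-indices of $\Pi_a$ and $b_q$, we obtain

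$$
\frac{\partial F_\alpha}{\partial\Pi_a}=F_{\alpha+e_a},\qquad
\frac{\partial F_\alpha}{\partial\sigma_q}=\mathbb E_\nu\big[\nu_q(\partial^{\alpha+e_q}p_j)(\Pi,\sigma\odot\nu)\big]=\sigma_qF_{\alpha+2e_q}. \tag{A.2}
$$

By iteration, a partial derivative of $s_j$ of order at most $r$ is a sum of at most $r!$ terms. Each term is a monomial in $\sigma$ of degree at most $r$ times some $F_\alpha$ with $|\alpha|\le2r$. Hence the ratios $\partial^\beta s_j/s_j$ with $|\beta|\le r$ are bounded in terms of $r$, $R$ and $C_{data}$. Each derivative of $\log s_j$ of order $1,\dots,r$ is a fixed polynomial in these ratios. $\square$

### A.2 Proof of Theorem 1

This is the standard Lasso argument (Bickel et al., 2009; Negahban et al., 2012). By Lemma 1 and Eq. (2.1), each coordinate of $\nabla L(\theta_0)$ is a sum of $N$ independent centered variables in $[-B,B]$. By Hoeffding's inequality and a union bound, $\|\nabla L(\theta_0)\|_\infty\le\lambda/2$ except with probability $2d_\theta\exp\{-\lambda^2/(8NB^2)\}$. On this event and the event in the hypothesis, optimality of $\hat\theta$ gives

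$$
0\le\mathcal D(\hat\Delta)\le\tfrac\lambda2\|\hat\Delta\|_1+\lambda\big(\|\theta_0\|_1-\|\hat\theta\|_1\big)\le\tfrac\lambda2\big(3\|\hat\Delta_S\|_1-\|\hat\Delta_{S^c}\|_1\big).
$$

Thus $\|\hat\Delta_{S^c}\|_1\le3\|\hat\Delta_S\|_1$. It follows that $N\kappa\|\hat\Delta\|^2\le\frac32\lambda\sqrt{|S|}\,\|\hat\Delta\|$ and $\|\hat\Delta\|_1\le4\sqrt{|S|}\,\|\hat\Delta\|$. $\square$

### A.3 Proof of Theorem 2

Replace $(\hat\eta_k,\hat\mu_k)$ by $(\eta_0,\mu_0)$ whenever it violates the bounds in Assumption 2. This changes $M_N$ only on an event of vanishing probability, and the pair remains a function of the data outside $\mathbf I_k$. I keep this convention for the rest of the paper.

**Step 1 (Deterministic bounds)** Let $\gamma$ lie in the convex hull of $\Gamma$, and let $\|\eta-\eta_0\|_1\le r_\eta$ and $\|\mu-\mu_0\|_1\le r_\mu$. On this set, $\|\sigma\|_\infty$ and $\|(I,-\mu)\|_1$ are bounded. By Lemma 1 with $r=3$, the score $m_i$ and each of its first and second partial derivatives in $\theta$ are bounded by $C$. Since $m_i$ is affine in $\mu$, the mean value theorem gives

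$$
\|m_i(\gamma;\eta,\mu)-m_i(\gamma;\eta_0,\mu_0)\|+\|D_\gamma m_i(\gamma;\eta,\mu)-D_\gamma m_i(\gamma;\eta_0,\mu_0)\|\le C(r_\eta+r_\mu). \tag{A.3}
$$

Next, Taylor's theorem and Eq. (2.1) give

$$
\mathbb E[\nabla\ell_i(\gamma_0,\eta)]=H\begin{pmatrix}0\\ \eta-\eta_0\end{pmatrix}+\rho,\qquad\|\rho\|_\infty\le Cr_\eta^2 .
$$

Multiply by $(I,-\mu)$, and use $H_{\gamma\eta}=\mu_0H_{\eta\eta}$ and $\|H\|_\infty\le C$:

$$
\|\mathbb E[m_i(\gamma_0;\eta,\mu)]\|\le\|(\mu_0-\mu)H_{\eta\eta}(\eta-\eta_0)\|+Cr_\eta^2\le Cr_\eta(r_\eta+r_\mu). \tag{A.4}
$$

**Step 2 (Part 1)** For $i\in\mathbf I_k$, put $d_i:=m_i(\gamma_0;\hat\eta_k,\hat\mu_k)-m_i(\gamma_0;\eta_0,\mu_0)$. Given the data outside $\mathbf I_k$, these vectors are i.i.d. Their norms are bounded by Eq. (A.3). Their mean is bounded by Eq. (A.4), because $g_N(\gamma_0)=0$. Adding the variance and the squared mean,

$$
\mathbb E\Big\|N^{-1/2}\sum_{i\in\mathbf I_k}d_i\Big\|^2\le C(r_\eta+r_\mu)^2+CNr_\eta^2(r_\eta+r_\mu)^2\to0 .
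$$

Summing over the $K$ folds gives

$$
\sqrt NM_N(\gamma_0)=N^{-1/2}\sum_{i=1}^Nm_i(\gamma_0;\eta_0,\mu_0)+o_P(1).
$$

The summands are i.i.d., centered and bounded by $C$, and their variance tends to $\Sigma_M$. The Lindeberg–Feller theorem proves Part 1.

**Step 3 (Parts 2 and 3)** By Eq. (A.3), replacing every $(\hat\eta_k,\hat\mu_k)$ by $(\eta_0,\mu_0)$ changes $M_N(\gamma)$ and $D_\gamma M_N(\gamma)$ by $o(1)$. What remains are averages of bounded i.i.d. terms. Chebyshev's inequality therefore gives $D_\gamma M_N(\gamma_0)-\Omega_N\to_P0$, which proves Part 2 by Eq. (3.1). It also gives $M_N(\gamma)-g_N(\gamma)\to_P0$ for each $\gamma$.

Both $M_N$ and $g_N$ are $C$-Lipschitz on $\Gamma$. Hence the supremum in Part 3 exceeds the maximum over a finite $\epsilon$-net of $\Gamma$ by at most $2C\epsilon$. Since $\epsilon$ is arbitrary, Part 3 follows. $\square$

### A.4 Proof of Theorem 3

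By Theorem 2 and the definition of $\hat\gamma$,

$$
\|g_N(\hat\gamma)\|\le\|M_N(\hat\gamma)\|+o_P(1)\le\|M_N(\gamma_0)\|+o_P(1)=o_P(1).
$$

It therefore suffices to show that, for each $\epsilon>0$, $\|g_N\|$ is bounded away from zero on $\{\gamma\in\Gamma:\|\gamma-\gamma_0\|\ge\epsilon\}$ for all large $N$. If not, compactness gives a subsequence along which $\gamma_N\to\gamma^*\ne\gamma_0$ and $g_N(\gamma_N)\to0$. Since $g_N$ is $C$-Lipschitz, $g_N(\gamma^*)\to0$ along this subsequence, contradicting Assumption 4. $\square$

### A.5 Proof of Theorem 4

Write $\Omega:=\Omega_M$, $Z_N:=\sqrt NM_N(\gamma_0)$ and $\hat\xi:=\sqrt N(\hat\gamma-\gamma_0)$.

**Step 1 (Linearization)** The second derivatives of $M_N$ are bounded by $C$. Thus, whenever $\gamma_0+\xi/\sqrt N\in\Gamma$,

$$
\big\|\sqrt NM_N(\gamma_0+\xi/\sqrt N)-Z_N-\Omega\xi\big\|\le\Big(\|D_\gamma M_N(\gamma_0)-\Omega\|+C\|\xi\|/\sqrt N\Big)\|\xi\|. \tag{A.5}
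$$

At $\xi=\hat\xi$, the factor in parentheses is $o_P(1)$ by Theorems 2 and 3. Since $\|\sqrt NM_N(\hat\gamma)\|\le\|Z_N\|$, we get

$$
\|\Omega\hat\xi\|\le2\|Z_N\|+o_P(1)\|\hat\xi\| .
$$

As $\Omega$ is invertible, $\hat\xi=O_P(1)$. Note also that the right side of Eq. (A.5) is $o_P(1)$ for any $\xi=O_P(1)$.

**Step 2 (Projection)** The cone $\Gamma(\gamma_0)$ is closed, because it agrees near the origin with the closed set $\Gamma-\gamma_0$. Let $\pi(z)$ minimize $\|z+\Omega\xi\|$ over $\xi\in\Gamma(\gamma_0)$. Then $\Omega\pi(z)$ is the Euclidean projection of $-z$ onto the closed convex cone $\Omega\,\Gamma(\gamma_0)$, so $\pi$ is well defined and continuous. The residual $z+\Omega\pi(z)$ is orthogonal to $\Omega\pi(z)$ and has a nonnegative inner product with every element of that cone. Expanding squares gives, for all $\xi\in\Gamma(\gamma_0)$,

$$
\|z+\Omega\xi\|^2\ge\|z+\Omega\pi(z)\|^2+\|\Omega(\xi-\pi(z))\|^2, \tag{A.6}
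$$

with equality at $\xi=0$.

**Step 3 (Comparison)** Both $\hat\xi$ and $\xi^*:=\pi(Z_N)$ are $O_P(1)$. So, with probability approaching one, $\hat\xi\in\Gamma(\gamma_0)$ and $\gamma_0+\xi^*/\sqrt N\in\Gamma$. On that event, $\|M_N(\hat\gamma)\|\le\|M_N(\gamma_0+\xi^*/\sqrt N)\|$. Applying Eq. (A.5) to both sides yields

$$
\|Z_N+\Omega\hat\xi\|^2\le\|Z_N+\Omega\xi^*\|^2+o_P(1).
$$

By Eq. (A.6), $\|\Omega(\hat\xi-\xi^*)\|^2=o_P(1)$, and hence $\hat\xi=\pi(Z_N)+o_P(1)$. By Eq. (A.5) and the equality case of Eq. (A.6),

$$
N\big(\|M_N(\hat\gamma)\|^2-\|M_N(\gamma_0)\|^2\big)=\|Z_N+\Omega\xi^*\|^2-\|Z_N\|^2+o_P(1)=-\|\Omega\pi(Z_N)\|^2+o_P(1).
$$

Since $Z_N\to_dZ\sim N(0,\Sigma_M)$, the continuous mapping theorem gives the joint limit $(\pi(Z),-\|\Omega\pi(Z)\|^2)$. Finally, $\|Z+\Omega\xi\|=\|\xi+\Omega^{-1}Z\|_{\Omega_M}$ and $\Omega^{-1}Z\sim N(0,V_M)$, so $\pi(Z)$ is the vector $\tilde\gamma$ of the statement. $\square$

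## B Auxiliary Results

### B.1 A Unique Zero at Each Sample Size Is Not Enough

This example is not part of the proof. It shows why identification must be read as in Assumption 4.

Let $J=2$, $Q_{i1}=Q_{i2}=1$ and $X_{i1}=X_{i2}=x_i\in\{-1,1\}$ with $\mathbb E[x_i]=1/N$. Take $\gamma=\sigma\in\Gamma=\{0,1\}$ with $\gamma_0=1$, and $\eta=\Pi\in[-1,1]$ with $\eta_0=0$. Let $G$ be the logistic distribution function, and put

$$
p(\sigma):=\mathbb E[G(\log2+\sigma\nu)],\qquad u(\sigma):=\mathbb E[G'(\log2+\sigma\nu)]>0 .
$$

Then $p'(0)=0$. For $\sigma>0$,

$$
p'(\sigma)=\mathbb E\big[\max(\nu,0)\{G'(\log2+\sigma\nu)-G'(\log2-\sigma\nu)\}\big]<0,
$$

because $G'$ is even and strictly decreasing on $[0,\infty)$. The variable $y_i:=1-Y_{i0}$ has mean $p(1)$ and is independent of $x_i$, and

$$
\nabla\ell_i(\sigma,0)=\frac{y_i-p(\sigma)}{p(\sigma)(1-p(\sigma))}\begin{pmatrix}p'(\sigma)\\ x_iu(\sigma)\end{pmatrix}.
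$$

By Eq. (2.1), it follows that

$$
\mu_0=\frac{p'(1)}{Nu(1)},\qquad\Sigma_M=\frac{p'(1)^2}{p(1)(1-p(1))}>0,\qquad g_N(0)=-\mu_0\frac{(p(1)-p(0))\,u(0)}{Np(0)(1-p(0))}\ne0 .
$$

So $\gamma_0$ is the unique zero of $g_N$ on $\Gamma$ for every $N$. Take any first stage that satisfies Assumption 2. Li's other hypotheses then hold as well, since $J$ is fixed, the choice probabilities are bounded below, and $\gamma_0$ is isolated in $\Gamma$, with $\Gamma(\gamma_0)=\{0\}$.

However, $\partial_\sigma\ell_i(0,\eta)=0$ for every $\eta$, and $\mathbb E[\partial_\eta\ell_i(0,0)]=O(1/N)$. By Lemma 1 and Chebyshev's inequality,

$$
M_N(0)=-\frac1N\sum_k\hat\mu_k\sum_{i\in\mathbf I_k}\partial_\eta\ell_i(0,\hat\eta_k)=O_P\big((r_\mu+N^{-1})(N^{-1/2}+r_\eta)\big)=o_P(N^{-1/2}).
$$

Meanwhile, $\sqrt NM_N(1)\to_dN(0,\Sigma_M)$ by Theorem 2. Hence $\mathbb P(\hat\gamma=0)\to1$, and the estimator is inconsistent.
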